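\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\sm}{\smallsetminus}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\enspace}
\title{Balanced Fair Division with Few Cuts and\\
Lower Bounds for Generalized Kneser Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
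\maketitle

\begin{abstract}
We consider dividing indivisible goods between two fixed groups of agents
with monotone valuations, so that the bundle sizes differ by at most one.
Alipour and Jafari proved that envy-freeness up to one good (EF1) can be
achieved for five agents, and up to two goods (EF2) for nine. We prove that
EF$c$ can be achieved for $6c-4$ agents, for every $c\ge3$. In these three
cases the allocation can be chosen to cut any given ordering of the goods
at most $5$, $9$, and $6c-4$ times. For fixed $c$ it can be found in
polynomial time, which answers a question of theirs.

The guarantees come from a chromatic bound for the graph
$\mathrm{KG}(2n,n,r)$, in which two $n$-subsets of a $2n$-set are adjacent
if they share fewer than $r$ elements. We show that it needs at least
$6r-9$ colors whenever $n\ge r\ge4$. Even the bound $4r-2$ was open for
$4\le r\le55$. The same argument gives short proofs of the known bounds
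six and ten for $r=2,3$, on subgraphs of polynomial size. For $r=3$ and
$n\ge4$ we do not narrow the known range of ten to fourteen colors, but we
prove that the minimum is exactly fourteen among colorings whose classes
are permuted by complementation.

The proof combines the Borsuk--Ulam theorem with a rounding rule built
from Izmestiev's matrix of the hypersimplex.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two groups with fixed memberships are to share $m$ indivisible goods.
Each group gets one bundle, and each of its members judges the two bundles
by her own monotone valuation. The allocation is \emph{EF$c$} if every
agent can delete at most $c$ goods from the other bundle so that what
remains is worth no more to her than her own. It is \emph{balanced} if the
bundle sizes differ by at most one. When the goods are listed in a line, a
\emph{cut} is a pair of consecutive goods sent to different groups.
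Our first result is a guarantee for every allowance $c$.

\begin{theorem}[Balanced EF$c$ with few cuts]\label{thm:fair}
Put $Q(1)=5$, $Q(2)=9$, and $Q(c)=6c-4$ for $c\ge3$. Suppose that the two
groups together have at most $Q(c)$ agents, all with monotone valuations.
For every ordering of the goods there is a balanced EF$c$ allocation with
at most $Q(c)$ cuts. For fixed $c$, one can be found in polynomial time
with $O(m^{Q(c)+c})$ value queries.
\end{theorem}

Kyropoulou, Suksompong, and Voudouris \cite{KSV} reduced balanced
existence to a coloring problem. Through this reduction, Alipour and
Jafari \cite[Theorem~1.1]{AJ} obtained EF1 for five agents, which is sharp,
and EF2 for nine. They asked whether these allocations can be computed in
polynomial time. For $c=1,2$, the new parts of Theorem~\ref{thm:fair} are
the bound on cuts and the algorithm. For $c=3$ it raises the number of
agents from nine to fourteen, and for $c=4$ from nine to twenty.

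\paragraph{The chromatic results.}
Let $G_{n,r}=\mathrm{KG}(2n,n,r)$ be the graph on the $n$-subsets of
$[2n]=\{1,\dots,2n\}$ in which distinct $A,B$ are adjacent if
$|A\cap B|<r$. A cut of $A$ is an index $l<2n$ such that exactly one of
$l,l+1$ lies in $A$. Let $G_{n,r}^{(q)}$ be the subgraph induced by the
sets with at most $q$ cuts. For fixed $q$ it has $O(n^q)$ vertices. Write
$T_k$ for the Chebyshev polynomial defined by
$T_k(\cos\theta)=\cos k\theta$.

\begin{theorem}\label{thm:main}
Let $n\ge r\ge2$ and $q\ge4$ be integers. Suppose that $(r,q)=(2,5)$ or
\begin{equation}\label{eq:criterion}
 T_{r-1}\Bigl(\frac{q+6}{q-2}\Bigr)>q-1.
\end{equation}
Then $\chi(G_{n,r})\ge\chi\bigl(G_{n,r}^{(q)}\bigr)\ge q+1$. In particular,
\[
 \chi(G_{n,r})\ge6r-9\qquad\text{for all }n\ge r\ge4.
\]
\end{theorem}

The main theorem of \cite{AJ} states that $\chi(G_{n,2})=6$ for $n\ge2$
and $10\le\chi(G_{n,3})\le14$ for $n\ge4$. Its two lower bounds follow from
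the cases $(r,q)=(2,5)$ and $(3,9)$ above. That paper also proves
$\chi(G_{n,r})\ge4r-2$ for $r\ge56$ and leaves this inequality open for
small $r\ge4$. By Theorem~\ref{thm:main} it holds for all $n\ge r\ge2$,
and it is strict for $r\ge4$.

At $r=3$ we determine the answer for a natural class of colorings. Call a
coloring \emph{symmetric} if $A\mapsto A^c$ permutes its color classes.
The Fano-plane coloring of Balogh, Cherkashin, and Kiselev \cite{BCK},
which gives the upper bound fourteen, can be chosen symmetric.

\begin{theorem}\label{thm:symmetric}
For every $n\ge4$, the least number of colors in a symmetric proper
coloring of $G_{n,3}$ is fourteen.
\end{theorem}

\paragraph{A weighted count of colors.}
The proofs in \cite{AJ} find explicit homology generators for the
neighborhood complex, one type for $r=2$ and another for $r=3$. We instead
assign a probability distribution on $n$-sets to each fractional
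allocation. Given a $q$-coloring, the Borsuk--Ulam theorem provides a
fractional allocation that splits at most $q$ goods and at which every
color class has the same mass as its family of complements. Some class has
mass at least $1/q$, and its members are at least $r$ exchanges away from
all of these complements. We choose the distributions so that two families
this far apart cannot both be this heavy.

\paragraph{Related perspectives.}
The plan of applying a topological theorem and then rounding at random is
taken from the work on nonadditive discrepancy by Hollender, Manurangsi,
Meka, and Suksompong \cite{HMMS} and by Dupr\'e la Tour and Fujii
\cite{DF}. They round coordinates independently. Our contribution is a
rounding rule that keeps the size fixed and concentrates well enough for
small $r$. Its spectral gap comes from a theorem of Izmestiev \cite{Izm},
which extends a construction of Lov\'asz. Bounding distant sets by
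Chebyshev polynomials is classical \cite{vDH,CGY}, and Narayanan, Shah, and
Srivastava \cite{NSS} applied that method to rescaled Izmestiev matrices to
bound polytope diameters. Enumerating partitions with few cuts is a known
approach to consensus halving for a constant number of agents
\cite[Appendix~A]{GHIMS}.

\paragraph{Open problems.}
Is $\chi(G_{n,3})\ge11$ for all $n\ge5$? A sharper analysis of our rounding
rule alone cannot show this. When ten goods are each split in half, the
rule is uniform on $252$ sets. Those containing at least four of five
chosen split goods, and those containing at most one, are three exchanges
apart, and each family has mass $26/252>1/10$. We also do not know whether
the exponent of $m$ in Theorem~\ref{thm:fair} can be made independent
of~$c$.

\paragraph{Reading the paper.}
Section~\ref{sec:fair} deduces the allocation guarantees.
Sections~\ref{sec:lower} and~\ref{sec:symmetric} prove the chromatic
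theorems from one proposition on rounding, and Section~\ref{sec:search}
treats circuit inputs. Section~\ref{sec:tools} proves the proposition.
Apart from standard facts, the external inputs are the theorems of
Borsuk--Ulam and Izmestiev.

\section{Balanced fair division from the chromatic bound}\label{sec:fair}

A lower bound of $q+1$ colors for $r=c+1$ yields balanced EF$c$ for $q$
agents. Table~\ref{tab:bounds} compares the bounds for small $r$.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccccccccc@{}}
\toprule
$r$ & 2&3&4&5&6&7&8&9&10\\
\midrule
From \cite{AJ,Dan} & 6&10&10&10&12&14&16&18&20\\
\textbf{Theorem~\ref{thm:main}} & 6&10&\textbf{15}&\textbf{21}&\textbf{27}
 &\textbf{34}&\textbf{42}&\textbf{50}&\textbf{59}\\
\bottomrule
\end{tabular}
\caption{Lower bounds on $\chi(G_{n,r})$ valid for all $n\ge r$. The first
row combines the bounds of Alipour and Jafari, monotonicity in $r$, and
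Daneshpajouh's bound $2r$.}
\label{tab:bounds}
\end{table}

Let the goods be $[2n]$ with $n>c$. An agent with valuation $u$
\emph{rejects} an $n$-set $A$ as her bundle if $u(A)<u(A^c\sm D)$ for
every $D$ with $|D|\le c$. The next observation is from \cite{KSV}; see
also \cite[Lemma~2.2]{AJ}.

\begin{lemma}\label{lem:reject}
If an agent with a monotone valuation rejects both $A$ and $B$, then
$|A\cap B|=|A^c\cap B^c|>c$.
\end{lemma}
\begin{proof}
The two intersections have equal size because $|A|=|B|=n$. Suppose that
this size is at most $c$, and name the sets so that $u(A)\ge u(B)$.
Taking $D=A^c\cap B^c$ gives $u(A^c\cap B)>u(A)\ge u(B)$, contrary to
monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
Put $r=c+1$ and $q=Q(c)$. This pair satisfies the hypothesis of
Theorem~\ref{thm:main}, as checked in Section~\ref{ss:finish}. The argument
below works for every such pair. Number the goods in the given order.

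Let $m=2n$ with $n>c$, and view a vertex of $G_{n,r}^{(q)}$ as the first
group's bundle. If none of these allocations is EF$c$, color each by an
agent who rejects her bundle in it. By Lemma~\ref{lem:reject} this is a
proper coloring with at most $q$ colors, contradicting
Theorem~\ref{thm:main}. If $m=2n$ with $n\le c$, give the first $n$ goods
to the first group; any agent may delete the whole other bundle. If $m$ is
odd, append a good that affects no valuation, solve the even instance, and
discard that good. This preserves EF$c$, adds no cut, and leaves bundle
sizes differing by one.

To find the allocation, list the $O(m^q)$ balanced allocations with at
most $q$ cuts. For each of them and each agent, try the $O(m^c)$ deletion
sets.
\end{proof}

\section{The general lower bound}\label{sec:lower}

We first state what is needed from the distributions, then apply the
Borsuk--Ulam theorem to them.

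\subsection{Rounding rules}
Fix $n\ge2$. Let $\Omega=\binom{[2n]}n$, and let
\[
 \Delta=\Bigl\{p\in[0,1]^{2n}:\ \sum_lp_l=n\Bigr\}
\]
be the hypersimplex, whose vertices are the indicator vectors $\one_A$ for
$A\in\Omega$. A coordinate of $p$ is \emph{fractional} if $0<p_l<1$. Let
$F(p)$ be the nonempty family of sets in $\Omega$ that contain every $l$
with $p_l=1$ and no $l$ with $p_l=0$.

The distance between $A,B\in\Omega$ is $|A\sm B|$, the least number of
exchanges turning one into the other. Families $\cA,\cB\subseteq\Omega$
are \emph{$r$-separated} if $|A\sm B|\ge r$ for all $A\in\cA$ and
$B\in\cB$. Put $\cA^*=\{A^c:A\in\cA\}$. Since $|A\sm B^c|=|A\cap B|$, for
$n\ge r$ we have
\begin{equation}\label{eq:separated}
 \cA\text{ is independent in }G_{n,r}
 \quad\Longrightarrow\quad
 \cA\text{ and }\cA^*\text{ are $r$-separated}.
\end{equation}

\begin{definition}
A \emph{rounding rule} assigns to each $p\in\Delta$ a probability
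distribution $\nu_p$ on $\Omega$ that depends continuously on $p$, is
supported on $F(p)$, and satisfies $\nu_{\one-p}(A^c)=\nu_p(A)$.
\end{definition}

The mean of $\nu_p$ is not required to be $p$.

\begin{proposition}[Separated families]\label{prop:separation}
Let $N\ge4$, $r\ge2$, and $t\ge2$ be integers. Suppose that
$(N,r,t)=(5,2,5)$ or
\[
 T_{r-1}\Bigl(\frac{N+6}{N-2}\Bigr)>t-1.
\]
Then there is a rounding rule such that
$\min\{\nu_p(\cA),\nu_p(\cB)\}<1/t$ whenever $p$ has at most $N$
fractional coordinates and $\cA,\cB$ are $r$-separated.
\end{proposition}

The proof is in Section~\ref{sec:tools}.

\subsection{The halving point}
We parametrize divisions of an interval by a sphere, as in the proofs of
the Hobby--Rice and necklace theorems \cite{HR,AW}.

\begin{lemma}[Halving]\label{lem:halving}
Let $\nu$ be a rounding rule and let
$\cA_1,\dots,\cA_{N-1}\subseteq\Omega$. There is $p\in\Delta$ with at most
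$N$ fractional coordinates such that every member of $F(p)$ has at most
$N$ cuts and $\nu_p(\cA_i)=\nu_p(\cA_i^*)$ for all $i$.
\end{lemma}
\begin{proof}
For $s=(s_0,\dots,s_N)\in S^N$, use $N$ division points to split $[0,2n]$
into consecutive intervals of lengths $2ns_0^2,\dots,2ns_N^2$. Let $U$ be
the union of those with $s_j>0$, and let $x_l(s)$ be the length of
$U\cap[l-1,l]$. The vector $x(s)$ is continuous in $s$, since an interval
has length zero when its sign changes. Also $x(-s)=\one-x(s)$.

Let $p(s)$ be the point of $\Delta$ nearest to $x(s)$. It is continuous,
and $p(-s)=\one-p(s)$ because $x\mapsto\one-x$ is an isometry preserving
$\Delta$. Hence the $N$ functions
\[
 \sum_lx_l(s)-n,\qquad
 \nu_{p(s)}(\cA_i)-\nu_{p(s)}(\cA_i^*)\quad(1\le i<N)
\]
are continuous and odd. By the Borsuk--Ulam theorem they have a common
zero $s$. There $x(s)\in\Delta$, so $p=p(s)$ equals $x(s)$.

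If $p_l$ is fractional, then $(l-1,l)$ contains a division point. Thus at
most $N$ coordinates are fractional. Now let $A\in F(p)$. We have $p_l>0$
for $l\in A$ and $p_l<1$ for $l\notin A$. We can therefore choose
$\tau_l\in(l-1,l)$, not a division point, that lies in $U$ exactly when
$l\in A$. For each cut $l$ of $A$, the interval $(\tau_l,\tau_{l+1})$
contains a division point. These intervals are disjoint, so $A$ has at
most $N$ cuts.
\end{proof}

\subsection{Finishing the lower bound}\label{ss:finish}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\cA_1,\dots,\cA_q$ are the classes, possibly empty, of a
proper coloring of $G_{n,r}^{(q)}$. Take the rule of
Proposition~\ref{prop:separation} with $N=t=q$, and apply
Lemma~\ref{lem:halving} to the first $q-1$ classes. Complementation
preserves cuts, so both $(\cA_i)$ and $(\cA_i^*)$ partition the vertex set
of $G_{n,r}^{(q)}$. This vertex set contains $F(p)$ and so has mass one.
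Consequently $\nu_p(\cA_i)=\nu_p(\cA_i^*)$ holds for $i=q$ as well, and for
some $i$ the common value is at least $1/q$. By \eqref{eq:separated}, this
contradicts Proposition~\ref{prop:separation}.

It remains to evaluate \eqref{eq:criterion}. The recurrence
$T_{k+1}(x)=2xT_k(x)-T_{k-1}(x)$ gives the following values, rounded down.
Each exceeds $q-1$.
\begin{center}
\begin{tabular}{@{}lcccccccc@{}}
\toprule
$r$ &3&4&5&6&7&8&9&10\\
$q$ &9&14&20&26&33&41&49&58\\
$T_{r-1}\bigl(\frac{q+6}{q-2}\bigr)$
 &8.18&13.51&19.13&26.68&34.12&41.15&49.94&58.09\\
\bottomrule
\end{tabular}
\end{center}
The first three are exactly $401/49$, $365/27$, and $125537/6561$.
Condition \eqref{eq:criterion} persists when $q$ decreases, because
$T_{r-1}$ increases on $[1,\infty)$. Hence it holds for $q=6r-10$ when
$4\le r\le10$.

In general, write $(q+6)/(q-2)=\cosh\theta$ with $\theta>0$. Then
$\tanh(\theta/2)=2/\sqrt{q+2}$, so $\theta>4/\sqrt{q+2}$. Since
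$T_{r-1}(\cosh\theta)>e^{(r-1)\theta}/2$, condition \eqref{eq:criterion}
follows from
\begin{equation}\label{eq:simple}
 4(r-1)\ge\sqrt{q+2}\,\ln(2q).
\end{equation}
For $c=r-1\ge10$ and $q=6c-4=6r-10$, it suffices that
$4\sqrt{c/6}\ge\ln(12c)$. At $c=10$ the left side exceeds five and the
right side does not, and their difference increases for $c\ge10$.
\end{proof}

\paragraph{Large allowances.}
Condition \eqref{eq:simple} gives
$\chi(G_{n,r})\ge(4-o(1))r^2/\ln^2r$, uniformly for $n\ge r$. The
discrepancy criterion of \cite[Corollary~5.3]{AJ} is
$r^2\ge2q(1+\ln(2q))$. At $r=56$ it gives $222$ colors, while
\eqref{eq:simple} gives more than $860$. It has the better order of growth,
however, and overtakes \eqref{eq:simple} when $r$ is about $10^8$.

\section{The fourteen-color theorem for symmetric colorings}
\label{sec:symmetric}

In a symmetric coloring one equation serves two classes, so fewer
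fractional coordinates suffice.

\begin{lemma}\label{lem:six}
Let $n\ge3$, and let $\cA_1,\dots,\cA_6$ be independent in $G_{n,3}$.
Some $n$-set lies in none of the twelve families $\cA_i,\cA_i^*$.
\end{lemma}
\begin{proof}
Since $T_2(13/5)=313/25>11$, Proposition~\ref{prop:separation} applies with
$(N,r,t)=(7,3,12)$. At the point $p$ given by Lemma~\ref{lem:halving},
the families $\cA_i$ and $\cA_i^*$ have equal mass. This mass is less than
$1/12$ by \eqref{eq:separated}, so the twelve families do not cover $F(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
A set is adjacent to its complement, so the classes of a symmetric proper
coloring come in pairs $\cA\ne\cA^*$. By Lemma~\ref{lem:six} there are at
least seven pairs.

For the upper bound we use the construction of \cite{BCK}. Place a Fano
plane on seven points of $[2n]$ and order its lines. The plane is not
two-colorable, so for each $A$ some line lies inside $A$ or inside $A^c$.
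Color $A$ by the first such line and the side containing it. Sets $A,B$ of
equal color satisfy $|A\cap B|=|A^c\cap B^c|\ge3$. Complementation keeps
the line and switches the side, so the coloring is symmetric.
\end{proof}

\begin{corollary}[Consensus EF2]\label{cor:consensus}
For any six monotone valuations, there is a balanced partition of the goods
that is EF2 for every agent whichever bundle she receives. For seven
additive valuations on at least seven goods, this can fail.
\end{corollary}
\begin{proof}
For $2n\ge6$ goods, let $\cA_i$ consist of the bundles rejected by agent
$i$, and apply Lemmas~\ref{lem:reject} and~\ref{lem:six}. Small and odd
numbers of goods are handled as in Section~\ref{sec:fair}. For seven
agents, let each count the goods on her own Fano line. Some line lies
wholly in one bundle. Its agent values the other bundle at zero, and two
deletions do not remove her envy.
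\end{proof}

\section{Solving the search problems}\label{sec:search}

Alipour and Jafari \cite[Section~6]{AJ} define two search problems with
circuit inputs and prove them equivalent. In the range of
Theorem~\ref{thm:fair}, both can be solved in polynomial time.

\begin{corollary}\label{cor:search}
Fix $c\ge1$ and $q\le Q(c)$. For $n>c$, the following tasks take
polynomial time.
\begin{enumerate}
\item Given a circuit assigning one of $q$ colors to each vertex of
$G_{n,c+1}$, find a monochromatic edge.
\item Given rational valuation circuits for $q$ agents in two groups and
$2n$ goods, find a balanced EF$c$ allocation, or an agent $i$ and sets
$S\subseteq S'$ with $u_i(S)>u_i(S')$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first task, evaluate the circuit on the $O(n^{Q(c)})$ sets with at
most $Q(c)$ cuts and inspect all pairs. Theorem~\ref{thm:main} guarantees
success. For the second, test the same allocations. If all fail, color each
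by a rejecting agent and find a monochromatic edge. As in
\cite[Section~7.1]{AJ}, the proof of Lemma~\ref{lem:reject} then exhibits
a violation of monotonicity.
\end{proof}

\section{The spectral and geometric tools}\label{sec:tools}

We now prove Proposition~\ref{prop:separation}. For $p\in\Delta$, put
$\bar p_l=1-p_l$, $v_l=p_l\bar p_l$, and $V=\sum_lv_l$. For $A\in\Omega$,
put
\[
 P(A)=\prod_{a\in A}p_a\prod_{b\notin A}\bar p_b,\qquad
 y(A)=\sum_{a\in A}\bar p_a=\sum_{b\notin A}p_b,\qquad
 \xi_A=\one_A-p.
\]
Thus $P(A)>0$ exactly when $A\in F(p)$, and $y(A)>0$ unless $p=\one_A$.
The identity $2y(A)-V=\sum_{a\in A}\bar p_a^2+\sum_{b\notin A}p_b^2$ gives
\begin{equation}\label{eq:y}
 0\le2y(A)-V\le2y(A)^2.
\end{equation}

\subsection{Five fractional coordinates}
For $(N,r,t)=(5,2,5)$, take $\nu_p$ proportional to $P$. This is a rounding
rule. Let $D$ be the set of fractional coordinates, so that $F(p)$
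corresponds to the $\ell$-subsets of $D$ for some $\ell$. Suppose that
$\alpha=\nu_p(\cA)$ and $\beta=\nu_p(\cB)$ are positive. Separation forces
$\ell\ge2$ and $|D|-\ell\ge2$. As $|D|\le5$, after replacing $p,\cA,\cB$
by $\one-p,\cA^*,\cB^*$ if necessary, we have $\ell=2$. A pair $\{i,j\}$
then has mass $w_iw_j$, where $w_i$ is proportional to $p_i/\bar p_i$.

Let $S$ and $S'$ be the unions of the pairs belonging to $\cA$ and to
$\cB$. They are disjoint, so we may assume that $|S|=2$ and $|S'|\le3$.
Writing $w(S)=\sum_{i\in S}w_i$, we get $\alpha\le w(S)^2/4$ and
$\beta\le w(S')^2/3$. The pairs meeting both $S$ and $S'$ have total mass
$w(S)w(S')\ge\sqrt{12\alpha\beta}$. Hence
\[
 1\ge\alpha+\beta+\sqrt{12\alpha\beta}>5\min\{\alpha,\beta\}.
\]
The rest of the section treats the Chebyshev condition.

\subsection{The exchange matrix and its signature}
For $a\in A$ and $b\notin A$, write $A^{ab}=(A\sm\{a\})\cup\{b\}$. Sums
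over $a,b$ below range over these pairs. Define symmetric matrices indexed
by $\Omega$ by
\[
 K(A,A^{ab})=\sqrt{v_av_b},\qquad M=K-\diag(y^2-y),
\]
all other entries of $K$ being zero. We have
$\sqrt{v_av_bP(A^{ab})}=\bar p_ap_b\sqrt{P(A)}$ and
$\sum_{a,b}\bar p_ap_b=y(A)^2$. Therefore every function $f$ on $\Omega$
satisfies
\begin{equation}\label{eq:action}
 \bigl(M(\sqrt P f)\bigr)(A)=\sqrt{P(A)}
 \Bigl(y(A)f(A)+\sum_{a,b}\bar p_ap_b\bigl(f(A^{ab})-f(A)\bigr)\Bigr).
\end{equation}
With $e_l$ denoting the standard basis vectors,
$\sum_{a,b}\bar p_ap_b(e_b-e_a)=-y(A)\xi_A$. Applying \eqref{eq:action} to
the constant function and to each coordinate of $\xi$ gives
\begin{equation}\label{eq:kernel}
 M\sqrt P=y\sqrt P,\qquad M(\sqrt P\,\xi)=0.
\end{equation}

We shall identify $M$, up to rescaling, with the matrix in the following
theorem. The form stated here also appears in
\cite[Theorem~3.3 and (3.4)]{Winter}.

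\begin{theorem}[{Izmestiev \cite[Theorem~2.4]{Izm}}]\label{thm:izm}
Consider a $d$-dimensional convex polytope in $\R^d$, $d\ge3$, with
vertices $\xi_i$ and with the origin in its interior. For an edge $ij$, let
$\Phi_{ij}$ be the dual face of the polar polytope, and let $\theta_{ij}$
be the angle between $\xi_i$ and $\xi_j$. There is a symmetric matrix $H$
with
\[
 H_{ij}=\frac{\operatorname{vol}_{d-2}(\Phi_{ij})}
 {\|\xi_i\|\,\|\xi_j\|\sin\theta_{ij}}
\]
on edges and with all other off-diagonal entries zero, such that
$\sum_jH_{ij}\xi_j=0$ for every $i$. It has exactly one positive
eigenvalue, counted with multiplicity.
\end{theorem}

\begin{lemma}[Two spectral bounds]\label{lem:signature}
For every $p\in\Delta$, the matrix $M$ has at most one positive eigenvalue,
and $K+(V/2)I$ is positive semidefinite.
\end{lemma}
\begin{proof}
Since $M$ is continuous in $p$, it suffices to prove the first assertion
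when all coordinates are fractional. Apply Theorem~\ref{thm:izm} to
$\Delta-p$ in the hyperplane $\sum_lx_l=0$, of dimension $d=2n-1$. Its
vertices are the $\xi_A$, and its edges join sets at distance one. If
$e_l'$ is the orthogonal projection of $e_l$ to the hyperplane, then the
polar has vertices $e_l'/\bar p_l$ and $-e_l'/p_l$.

Let $A'=A^{ab}$. The face dual to the edge $AA'$ is the simplex with
vertices $e_l'/\bar p_l$ for $l\in A\cap A'$ and $-e_l'/p_l$ for
$l\notin A\cup A'$. Any $2n-2$ of the vectors $e_l'$ are independent and
have the same Gram matrix. So the pyramid over this face with apex at the
origin has $(d-1)$-volume
\begin{equation}\label{eq:volume}
 \gamma\prod_{l\in A\cap A'}\bar p_l^{\,-1}
 \prod_{l\notin A\cup A'}p_l^{-1},
\end{equation}
where $\gamma>0$ depends only on $n$. The height of the pyramid is the
distance from the origin to
$\{u:\langle u,\xi_A\rangle=\langle u,\xi_{A'}\rangle=1\}$, namely
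\[
 \frac{\|\xi_A-\xi_{A'}\|}{\|\xi_A\|\,\|\xi_{A'}\|\sin\theta_{AA'}},
 \qquad\text{where }\|\xi_A-\xi_{A'}\|=\sqrt2.
\]
Hence $H_{AA'}$ is $(d-1)/\sqrt2$ times \eqref{eq:volume}.

The $(A,A')$ entry of $M'=\diag(\sqrt P)\,M\diag(\sqrt P)$ is
$P(A)\bar p_ap_b$, which is $\gamma^{-1}\prod_lv_l$ times
\eqref{eq:volume}. Thus $M'$ agrees off the diagonal with a positive
multiple of $H$. Both matrices annihilate $\xi$, by \eqref{eq:kernel} and
Theorem~\ref{thm:izm}. No $\xi_A$ is zero, so their diagonals agree too.
Sylvester's law of inertia now gives the first assertion.

For the second, expanding the squares shows that
\[
 \sum_{|S|=n-1}\Bigl(\sum_{l\notin S}\sqrt{v_l}\,f(S\cup\{l\})\Bigr)^2
 +\sum_{|S|=n+1}\Bigl(\sum_{l\in S}\sqrt{v_l}\,f(S\sm\{l\})\Bigr)^2
 =2\langle f,Kf\rangle+V\|f\|^2.\qedhere
\]
\end{proof}

\subsection{An average over the face}
Suppose that $p$ is not a vertex of $\Delta$. Let $\E$ denote expectation
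for the distribution on $\Omega$ proportional to $P(A)y(A)$. This is
Sampford's sampling design \cite{Sam}. Put
\[
 \kappa(p)=\E\Bigl[y+\frac V{2y}\Bigr].
\]

\begin{lemma}\label{lem:average}
If $p$ is not a vertex and has at most $N$ fractional coordinates, where
$N\ge4$, then $\kappa(p)\le(N+2)/4$.
\end{lemma}
\begin{proof}
By \eqref{eq:kernel} and the symmetry of $M$, we have
$\sum_AP(A)y(A)\xi_A=0$. Thus each $l$ belongs to the random set with
probability $p_l$. Put $h_l=1/2-p_l$ and $z(A)=y(A)-V$. Then
$z(A)=\langle h,\xi_A\rangle$, so $\E z=0$ and $M(\sqrt Pz)=0$.

Multiply \eqref{eq:action} for $f=z$ by $\sqrt{P(A)}\,z(A)$ and sum over
$A$. The weight $P(A)\bar p_ap_b$ is the same in both directions of an
exchange. Hence
\begin{align*}
 \sum_AP(A)y(A)z(A)^2
 &=\frac12\sum_AP(A)\sum_{a,b}\bar p_ap_b(h_a-h_b)^2\\
 &\le\sum_AP(A)y(A)
 \Bigl(\sum_{a\in A}\bar p_ah_a^2+\sum_{b\notin A}p_bh_b^2\Bigr).
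\end{align*}
Now $h_l^2=1/4-v_l$, and at most $N$ of the $v_l$ are nonzero. By
Cauchy--Schwarz,
\[
 \E z^2\le2\sum_lv_lh_l^2=\frac V2-2\sum_lv_l^2\le\frac V2-\frac{2V^2}N.
\]
The identity $V/y=1-z/V+z^2/(Vy)$ and the bound $y\ge V/2$ from
\eqref{eq:y} give $\E[V/y]\le1+1/V-4/N$. Therefore
\[
 \kappa(p)\le V+\frac12+\frac1{2V}-\frac2N
 =\frac{N+2}4-\Bigl(\frac N4-V\Bigr)\Bigl(1-\frac2{NV}\Bigr).
\]
Since $V\le N/4$, this proves the lemma when $NV\ge2$. Otherwise
$y\ge V/2$ gives $\kappa(p)\le V+1<1+2/N\le(N+2)/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:separation}}
The hypothesis is a strict inequality, so we can fix $0<\eta<1$ such that
\begin{equation}\label{eq:eta}
 T_{r-1}(2\lambda_0-1)>t-1,\qquad
 \text{where }\lambda_0=\frac{N+2}{N-2+4\eta}>1.
\end{equation}
The rounding rule will be the square of a top eigenvector.

\step{Step 1 (the normalized matrix).}
Suppose that $p$ is not a vertex. Put
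\[
 W=\diag\Bigl(y^2-y+\frac V2+\eta y\Bigr),\qquad
 B_p=W^{-1/2}\Bigl(K+\frac V2I\Bigr)W^{-1/2}.
\]
By \eqref{eq:y}, $W(A,A)\ge\eta y(A)>0$. Lemma~\ref{lem:signature} shows
that $B_p$ is positive semidefinite. The matrix $B_p-I$ is congruent to
$M-\eta\diag(y)$, so it has at most one positive eigenvalue. Finally,
$K\sqrt P=y^2\sqrt P$ by \eqref{eq:kernel}. The Rayleigh quotient of $B_p$
at $W^{1/2}\sqrt P$ is therefore
\begin{equation}\label{eq:rayleigh}
 \frac{\sum_AP(A)\bigl(y(A)^2+V/2\bigr)}{\sum_AP(A)W(A,A)}
 =\frac{\kappa(p)}{\kappa(p)-1+\eta}>1.
\end{equation}
Thus $B_p$ has a simple eigenvalue $\lambda(p)>1$, and its other
eigenvalues lie in $[0,1]$. The quotient \eqref{eq:rayleigh} decreases as
$\kappa(p)$ increases. If $p$ has at most $N$ fractional coordinates,
Lemma~\ref{lem:average} gives $\lambda(p)\ge\lambda_0$.

\step{Step 2 (continuity at the vertices).}
For $p=\one_A$, let $B_p$ have the entry $1/\eta$ at $(A,A)$ and zeros
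elsewhere. Its top eigenvalue is again simple. We claim that $B_p$ is now
continuous on $\Delta$. Let $p\to\one_A$ through nonvertices. Then
$y(A)\to0$, and \eqref{eq:y} gives $V/(2y(A))\to1$. Hence
$W(A,A)/y(A)\to\eta$ and $B_p(A,A)\to1/\eta$.

For $A'\ne A$ we have $y(A')\to|A'\sm A|\ge1$, while $K$ and $V$ tend to
zero. So all entries outside the row and column of $A$ tend to zero. For
the remaining entries, $v_av_b\le\bar p_ap_b\le y(A)^2$ gives
\[
 0\le B_p(A,A^{ab})\le\frac1\eta\sqrt{\frac{y(A)}{y(A^{ab})}}
 \longrightarrow0.
\]

\step{Step 3 (the rounding rule).}
Let $\psi_p$ be a unit top eigenvector of $B_p$, and put
$\nu_p(A)=\psi_p(A)^2$. The top eigenvalue is simple, so $\nu_p$ is well
defined and continuous. Replacing $p$ by $\one-p$ and every set by its
complement preserves $K$, $V$, and $y$. Thus
$\nu_{\one-p}(A^c)=\nu_p(A)$.

The support condition is immediate at a vertex. At any other $p$, an
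exchange leading out of $F(p)$ has $v_av_b=0$. Hence $B_p$ has no nonzero
entry between $F(p)$ and $\Omega\sm F(p)$. The test vector in
\eqref{eq:rayleigh} is supported on $F(p)$, so this block contains the only
eigenvalue greater than one. Therefore $\psi_p$ is supported on $F(p)$.

\step{Step 4 (separated families).}
Let $p$ have at most $N$ fractional coordinates, and let $\cA,\cB$ be
$r$-separated. Suppose that $\alpha=\nu_p(\cA)$ and $\beta=\nu_p(\cB)$ are
both at least $1/t$. The families are disjoint, so $p$ is not a vertex.
Put $R=T_{r-1}(2B_p-I)$. The entries of $B_p$ vanish between sets at
distance greater than one, so those of $R$ vanish between sets at distance
at least $r$. Since $|T_{r-1}|\le1$ on $[-1,1]$, the matrix $R$ has norm at
most one on $\psi_p^\perp$.

Let $f$ and $g$ be the restrictions of $\psi_p$ to $\cA$ and $\cB$,
extended by zero. The vectors $f-\alpha\psi_p$ and $g-\beta\psi_p$ are
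orthogonal to $\psi_p$, with squared norms $\alpha(1-\alpha)$ and
$\beta(1-\beta)$. Consequently
\[
 0=\langle f,Rg\rangle\ge
 \alpha\beta\,T_{r-1}\bigl(2\lambda(p)-1\bigr)
 -\sqrt{\alpha(1-\alpha)\beta(1-\beta)}.
\]
Since $\lambda(p)\ge\lambda_0$, it follows that
\[
 T_{r-1}(2\lambda_0-1)\le
 \sqrt{(1/\alpha-1)(1/\beta-1)}\le t-1,
\]
contradicting \eqref{eq:eta}.\qed

\end{document}
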